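# A Short Proof of Levin's Characterization of Quasi-convex Functions

Claude

*Autonomous unpublished manuscript*

For a real function that is lower semicontinuous on the segments of a convex set, quasi-convexity is equivalent to quasi-monotonicity, and to cyclic quasi-monotonicity, of the lower directional derivative. This statement contains Levin's characterization theorems. We prove it by one minimization, with no integration and no mean value theorem.

*Keywords:* quasi-convex function, quasi-monotone and cyclically quasi-monotone operators, Dini derivative, penalization

*2020 Mathematics Subject Classification:* 26B25, 26A51, 47H05

## 1. Introduction

Throughout, $X$ is a convex subset of a real vector space $E$, and $[x,y]$ is the closed segment joining $x$ and $y$. A function $u:X\to\mathbb R$ is *quasi-convex* if

$$u(z)\le \max\{u(x),u(y)\}\qquad\text{for all } x,y\in X,\ z\in[x,y]. \tag{1.1}$$

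When $E$ is locally convex with dual $E^*$, an operator $f:X\to E^*$ is *cyclically quasi-monotone* if every cycle $x_0,\dots,x_k,x_{k+1}=x_0$ in $X$ satisfies

$$\min_{0\le i\le k}\langle x_{i+1}-x_i,f(x_i)\rangle\le 0. \tag{1.2}$$

It is *quasi-monotone* if this holds for $k=1$.

Karamardian and Schaible [8] showed that a differentiable function on an open convex subset of $\mathbb R^n$ is quasi-convex exactly when its gradient is quasi-monotone. Nonsmooth versions, for Dini derivatives or subdifferentials, are due to Luc [12], Komlósi [9], and Aussel, Corvellec and Lassonde [1]. Levin [11, Theorem 2.3] proved the equivalence with both the two-point and the cyclic condition, for functions that are absolutely continuous on segments and have one-sided directional derivatives. For later work on the cyclic condition, see [4, 5].

The substantial implication leads from quasi-monotonicity to (1.1). The usual proof supposes that (1.1) fails and finds, on each side of $z$, a point where $u$ has positive slope towards $z$. It then rescales the two derivatives to contradict quasi-monotonicity. For differentiable $u$, the two points come from Lagrange's mean value theorem; a recent account is [2, Theorem 2.1]. That theorem does not apply under Levin's hypotheses, and he uses the fundamental theorem of calculus for the Lebesgue integral instead. The simplest earlier route known to us in this generality is to prove Diewert's mean value inequality for Dini derivatives ([6]; see also [10, Proposition 1]) and apply it once from each end of the segment.

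Our purpose is to give a proof that needs neither auxiliary theorem. Among the subsegments $[p,q]$ of $[x,y]$ that contain $z$, we minimize

$$\max\{u(p),u(q)\}+\varepsilon\cdot\operatorname{length}[p,q].$$

Quasi-monotonicity says that one endpoint can be moved inward so as to lower this quantity. Hence a minimizing segment has $z$ as an endpoint, and comparison with $[x,y]$ gives (1.1) as $\varepsilon\downarrow0$.

The contribution is this argument; the equivalences themselves are not claimed as new. Its general devices are also familiar. Minimizing a perturbed function underlies the mean value theorems, a small multiple of a distance is the perturbation in Ekeland's principle [7], and penalized functions of two points are standard in the theory of viscosity solutions [3]. None of these results is used below.

## 2. Characterization theorems

We begin with the statement for gradients. It is [11, Theorem 2.1] without the assumption of absolute continuity.

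**Theorem 2.1.** *Suppose that $E$ is a Hausdorff locally convex space, $X\subset E$ is open and convex, and $u:X\to\mathbb R$ has a Gâteaux derivative $\operatorname{grad}u(x)\in E^*$ at each $x\in X$. Then these conditions are equivalent:*

(a) *$u$ is quasi-convex;*

(b) *$\operatorname{grad}u$ is cyclically quasi-monotone;*

(c) *$\operatorname{grad}u$ is quasi-monotone.*

The general statement needs no topology on $E$. For any $u:X\to\mathbb R$ and $x,y\in X$, the lower directional (Dini) derivative is

$$u'(x,y-x):=\liminf_{t\downarrow0}\frac{u(x+t(y-x))-u(x)}{t}\in[-\infty,+\infty]. \tag{2.1}$$

We make one assumption on $u$:

(L) for all $x,y\in X$, the function $t\mapsto u(x+t(y-x))$ is lower semicontinuous on $[0,1]$.

**Theorem 2.2.** *Suppose that $X$ is a convex subset of a real vector space and that $u:X\to\mathbb R$ satisfies* (L). *Then these conditions are equivalent:*

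(a) *$u$ is quasi-convex;*

(b) *$\min_{0\le i\le k}u'(x_i,x_{i+1}-x_i)\le0$ for every cycle $x_0,\dots,x_k,x_{k+1}=x_0$ in $X$;*

(c) *$\min\{u'(x,y-x),\,u'(y,x-y)\}\le0$ for all $x,y\in X$.*

**Remark 2.3.** Theorem 2.2 contains [11, Theorem 2.3] in full. There the functions $t\mapsto u(x+t(y-x))$ are assumed to have right derivatives on $[0,1)$, which is condition (D1), and to be absolutely continuous, which is condition (D2). The first makes (2.1) the ordinary directional derivative, and the second implies (L).

**Remark 2.4.** Assumption (L) cannot simply be dropped. On $\mathbb R$, let $u(0)=1$ and $u(x)=0$ for $x\ne0$. Every derivative (2.1) equals $0$ or $-\infty$, so (b) and (c) hold, but (a) fails.

## 3. Proofs

**Proof of Theorem 2.1.** A Gâteaux differentiable function is differentiable, hence continuous, along each segment. Thus (L) holds, and (2.1) equals $\langle y-x,\operatorname{grad}u(x)\rangle$. Now apply Theorem 2.2. ∎

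**Proof of Theorem 2.2.** (a)⇒(b). Choose $i\in\{0,\dots,k\}$ with $u(x_i)$ largest. By (1.1), $u\le u(x_i)$ on $[x_i,x_{i+1}]$, so $u'(x_i,x_{i+1}-x_i)\le0$.

(b)⇒(c). Take $k=1$.

(c)⇒(a). Fix distinct $x,y\in X$, a point $z\in[x,y]$, and $\varepsilon>0$. Identify $[x,y]$ affinely with $[0,1]$; this leaves the quotients in (2.1) unchanged. By (L), the function

$$F(p,q):=\max\{u(p),u(q)\}+\varepsilon|q-p|$$

is lower semicontinuous on the compact set of pairs $(p,q)\in[x,y]^2$ with $(p-z)(q-z)\le0$. Let $(p,q)$ minimize $F$ on this set. By (c) and symmetry, we may assume that $u'(p,q-p)\le0$.

We claim that $p=z$. Otherwise $q\ne p$, and for all small $t>0$ the point $z$ still lies between $p_t:=p+t(q-p)$ and $q$. Since $u'(p,q-p)\le 0<\varepsilon|q-p|$, one of these $t$ satisfies

$$u(p_t)<u(p)+t\varepsilon|q-p|.$$

Replacing $p$ by $p_t$ therefore raises the first term of $F$ by less than $t\varepsilon|q-p|$, and lowers the second by exactly that amount. This contradicts minimality.

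Hence $p=z$, and

$$u(z)\le F(p,q)\le F(x,y)=\max\{u(x),u(y)\}+\varepsilon.$$

Letting $\varepsilon\downarrow0$ gives (1.1). ∎

**Remark.** The proof of (a)⇒(b) is Levin's ordering argument in direct form (compare also [5, Proposition 2.5]). The simplification is in (c)⇒(a), where the only fact taken from analysis is that a lower semicontinuous function attains its minimum on a nonempty compact set. The route through [6] already uses a perturbed minimization to obtain the mean value inequality. It must then apply that inequality twice, with opposite orientations, and rescale both derivatives. Here the minimization yields (1.1) itself, and (c) is used once, exactly as stated.
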